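# Near-Optimal Stopping and Selection for the Same-Decision Probability in Naive Bayes Networks with a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who pays for observations must choose what to observe next and when to stop. The *Same-Decision Probability (SDP)* supplies a natural objective for both choices: the chance that the decision taken is the one that full information would have produced. In this paper, we show that this objective can be optimized over all adaptive policies, to within any fixed additive error, in randomized polynomial time and without exceeding the budget. The result holds for Naive Bayes networks with a fixed number of classes and decisions. It allows arbitrary costs and probability tables, and covers both threshold-based and utility-based decisions. The policy needs only a bounded number of rounds of observation, however many attributes there are. The degree of the polynomial is absolute, although its leading constant is very large. Finally, we prove that the additive error cannot be replaced by a relative error in the probability of changing the decision. At exponentially high confidence, the cost of stopping is NP-hard to approximate within a logarithmic factor, even with two classes and unit costs.

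## 1. Introduction

In diagnosis, troubleshooting and educational testing, a Bayesian network typically describes many more tests than anyone can afford to perform. The best next test depends on the results seen so far, and so does the wisdom of performing another test at all. An optimal plan is therefore a decision tree, which may be exponentially large.

The *Same-Decision Probability (SDP)* of Darwiche and Choi (2010) measures how likely a decision is to survive the remaining observations. Chen, Choi, and Darwiche (2014) argued through examples that it should govern both stopping and selection. They gave an exact algorithm for evaluating it, and studied its hardness in Naive Bayes networks. Their proposal raises a question that evaluation does not settle: can one efficiently *gather information* in a way that is nearly optimal for the SDP?

In this paper, we answer this question affirmatively for Naive Bayes networks with a fixed number of classes and decisions. For every fixed $\varepsilon>0$, we give a randomized polynomial-time policy that respects the budget and whose SDP is within $\varepsilon$ of that of the best adaptive policy. The budget may be strict or may hold in expectation. Under a strict budget, the same guarantee holds for classical value of information. To our knowledge, no approximation scheme was known for the budgeted adaptive SDP problem, even with two classes.

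There are two main obstacles. First, the decision is a discontinuous function of the evidence, and with three or more classes it need not be linear in the log-odds. We prove that it is nevertheless stable under noise, and close to a Lipschitz function of boundedly many additive statistics. Second, an optimal policy may react to each of a great many weak observations. We prove that it suffices to choose among boundedly many precomputed sets of attributes, which need to be recomputed only when a class is ruled out.

The paper proceeds as follows. Section 2 fixes notation and reviews earlier work. Section 3 defines the SDP of a policy, and Section 4 states the main theorem and its applications. Section 5 studies the structure of the decision, and Section 6 gives the algorithm. Section 7 proves a hardness result, and Section 8 concludes.

## 2. Related Work

### 2.1 Notation

A Naive Bayes network has a hidden class variable $D$ and attributes $\mathbf H=(H_1,\dots,H_n)$ that are independent given $D$. We write $p_{id}(h)=Pr(H_i=h\mid D=d)$. Attribute $i$ has a finite domain and a cost $c_i\ge0$, and can be observed once. All inputs are rational, and initial evidence is absorbed into the prior.

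We use $[\cdot]$ for an indicator, $|\cdot|$ for the Euclidean norm of a vector, and $\circ$ for the coordinatewise product.

### 2.2 Stopping Criteria

Computing the SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete in general networks (Choi, Xue, & Darwiche, 2012). Stopping only when the SDP equals 1 is known as stochastic function evaluation. For linear threshold functions of independent variables, Deshpande, Hellerstein, and Kletenik (2014) approximate its expected cost within a factor of 3. Ghuge, Gupta, and Nagarajan (2022) obtain a constant factor with several thresholds.

When errors are allowed, Blanc, Lange, and Tan (2021) give a strategy for uniform inputs whose cost overhead grows with the total influence of the function. Gan, Jia, and Li (2021) give approximation algorithms for identifying the class with repeatable tests.

### 2.3 Selection Criteria

Chen, Choi, and Darwiche (2015) and Choi and Van den Broeck (2018) select a *fixed subset* of attributes for decision robustness, using search that is exponential in the worst case. For value of information, Krause and Guestrin (2009) show that exact evaluation and subset selection are hard in Naive Bayes networks. Heckerman, Horvitz, and Middleton (1993) estimate the value of a given set of tests by the central limit theorem.

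Existing guarantees mostly concern greedy rules. These include a factor near $1-1/e$ for the information gain of a subset (Krause & Guestrin, 2005), noise-dependent bounds for adaptive information gain (Chen, Hassani, Karbasi, & Krause, 2015), and logarithmic bounds for determining a decision (Golovin, Krause, & Ray, 2010).

The closest work in method is on approximation schemes for stochastic optimization, which group small actions into blocks and classify them by signatures (Bhalgat, Goel, & Khanna, 2011; Fu, Li, & Xu, 2018). We use both ideas. The framework of Fu et al. requires boundedly many states, traversed monotonically, and a posterior distribution satisfies neither condition. We also use the device of smoothing a value function while preserving its Bellman inequalities (Krylov, 1997).

## 3. The Same-Decision Probability of a Policy

We begin with an example. A uniform binary class is measured by three unit-cost sensors, each correct with probability $0.8$. With threshold $1/2$, the fully informed decision is the majority reading. One sensor agrees with this decision with probability $0.84$. Two sensors agree with each other with probability $0.68$, and otherwise leave the decision evenly balanced, so they also achieve $0.68+0.32/2=0.84$.

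A myopic rule thus sees no gain in a second reading. Yet taking it, and taking the third only after a disagreement, achieves certainty at expected total cost $2.32$. We should therefore evaluate whole policies.

**Definition 1.** *A **decision function** $\mathcal F$ maps a distribution $p$ over classes to a decision, and depends on $p$ only through finitely many given tests $[u\cdot p\ge0]$. The **final decision** is $F=\mathcal F(Pr(D\mid\mathbf H))$. A **policy** observes attributes adaptively, possibly using random coins, and then stops with a **report**. When the reports are decisions, the **SDP of the policy** is $Pr(\text{report}=F)$.*

Thresholds, most-probable-class rules and maximum expected utility rules are all decision functions.

If a policy reports the result of applying $\mathcal F$ to its current posterior, its SDP is the expected value of the usual SDP at the moment it stops. We allow any report, in the spirit of the re-tuned threshold of Choi and Van den Broeck (2018). Our policy competes with all policies of either sort, but its own report need not be $\mathcal F$ of its current posterior.

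**Definition 2.** *A **payoff** is a polynomial-time computable function $U(a,d,F,c)\in[0,1]$ of the report $a$, the class $d$, the final decision $F$ and the total cost $c$, which is nonincreasing in $c$. We write $\mathrm{OPT}$ for the largest expected payoff of any policy.*

Throughout, $m\ge2$ bounds the number of classes, the number of tests in $\mathcal F$, and the number of reports.

## 4. Optimizing the Same-Decision Probability

A *round* is the simultaneous observation of a set of attributes. Our main result, proved in Section 6, is the following.

**Theorem 1.** *There are a computable function $C(m,\varepsilon)$ and a randomized algorithm with the following property. Given a Naive Bayes network, costs, a decision function, a payoff and $\varepsilon>0$, the algorithm executes a policy with expected payoff at least $\mathrm{OPT}-\varepsilon$. It uses at most $C(m,\varepsilon)$ rounds. Its running time is $C(m,\varepsilon)$ times a polynomial in the input size whose degree does not depend on $m$ or $\varepsilon$.*

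No margin around the threshold is assumed, and probabilities may be zero. The class can also be the joint state of several hidden variables, of which only one is the hypothesis.

### 4.1 SDP as a Selection Criterion

**Corollary 1.** *Fix $m$ and $\varepsilon$. Given a Naive Bayes network and a budget $B$, a randomized polynomial-time policy never spends more than $B$, and has SDP within $\varepsilon$ of the best policy that never spends more than $B$. The same holds with the SDP replaced by the expectation of any fixed continuous convex reward of the posterior, such as negative entropy.*

*Proof.* Take $U=[a=F]\,[c\le B]$. A policy about to exceed the budget can stop instead, without loss. A continuous convex reward is within $\varepsilon/2$ of the maximum of finitely many rational linear functions lying below it. Use these functions, rescaled, as the reports. $\square$

### 4.2 SDP as a Stopping Criterion

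When the budget holds in expectation, a policy must stop early in some cases to pay for others.

**Corollary 2.** *Fix $m$ and $\varepsilon$. Given a Naive Bayes network and $B>0$, let $\alpha^*$ be the best SDP attainable with expected cost at most $B$. A randomized polynomial-time policy has expected cost at most $B$ and SDP at least $\alpha^*-\varepsilon$.*

*Proof.* Let $1/\delta\ge\max(7,11/\varepsilon)$ be an integer. Describe a policy by its SDP $\alpha$ and its expected cost $bB$. Capping the cost at $B/\delta$ loses at most $\delta$ from $\alpha^*$, by Markov's inequality. For each multiple $\lambda$ of $\delta^2$ in $[0,1/\delta]$, Theorem 1 with a rescaled payoff therefore gives a capped policy with
$$\alpha-\lambda(b-1)\ge\alpha^*-2\delta .$$
For any other $\lambda\in[0,1/\delta]$, the nearest of these policies loses at most a further $\delta$. By the minimax theorem, some mixture of them satisfies
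$$\alpha-\max(0,b-1)/\delta\ge\alpha^*-3\delta .$$

Estimate every pair $(\alpha,b)$ within $\delta^2$ by simulation, with total failure probability at most $\delta^2$, and choose the best mixture by linear programming. On success, it has $\alpha\ge\alpha^*-7\delta$ and $b\le1+2\delta$. Including failures, $\alpha\ge\alpha^*-8\delta$ and $b\le1+3\delta$. Run the mixture with probability $1-3\delta$, and otherwise observe nothing. $\square$

## 5. The Structure of the Final Decision

After clearing the denominator in Bayes' rule, each test in $\mathcal F$ takes the following form.

**Definition 3.** *An **$m$-term threshold function** is a function*
$$f(\mathbf h)=\Big[\sum_{j=1}^m u_j\prod_i b_{ij}(h_i)\ge0\Big],$$
*where the $u_j$ are real and the $b_{ij}(h_i)$ are nonnegative.*

We will use three classical results.

1. Any set of at least $(g-1)(v+1)+1$ points in $\mathbb R^v$ can be split into $g$ parts whose convex hulls share a point (Tverberg, 1966).
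2. A family of events of VC dimension $v$ can be split into $O_v(\eta^{-v})$ clusters, such that two events in a cluster differ with probability at most $\eta$ (Haussler, 1995).
3. For such a family, a random sample whose size depends only on $v$ and $\eta$ meets every event of probability above $\eta$, except with probability $\eta$ (Haussler & Welzl, 1987).

### 5.1 Stability Under Noise

Peres (2004) proved that linear threshold functions are uniformly stable under noise. We extend this conclusion, with a weaker rate, to any fixed number of terms. Nonnegativity is essential, since a single signed product can compute parity.

**Theorem 2.** *For all $m$ and $\delta>0$ there is a computable $k$ with the following property. Let $\mathbf H$ have independent coordinates, and obtain $\mathbf H'$ by resampling each coordinate independently with probability $1/k$. Then every $m$-term threshold function satisfies $Pr(f(\mathbf H)\ne f(\mathbf H'))\le\delta$.*

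*Proof.* We start with the reduction of Peres. Assign the attributes independently and uniformly to $k$ groups, and draw two independent instantiations. Let $x\in\{0,1\}^k$ select which instantiation each group uses. This gives an $m$-term threshold function of $x$. Flipping a random bit of a uniform $x$ produces a pair distributed as $(\mathbf H,\mathbf H')$.

The *influence* of a bit is the probability that flipping it changes the function. It thus suffices to bound the average influence by $\delta$ for functions on $\{0,1\}^k$. After adding a small constant term and perturbing the factors, we may write
$$f(x)=[u\cdot b^x>0],$$
where $b^x$ is the coordinatewise product of the vectors $b_i\in\mathbb R_{>0}^{m+1}$ with $x_i=1$, and $u\cdot b^x$ is never zero.

*Symmetric functions.* Suppose that such a function has $r$ bits and depends only on the *level* $\sum_i x_i$. Fix $t_0\le3r/4$ bits to 1, and absorb them into $u$ to obtain $u'$. By Tverberg's theorem, the remaining vectors split into $g=\lceil r/(4(m+2))\rceil$ parts whose convex hulls share a point $\bar b$.

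For an integer $0\le t\le g$, expand the $t$ factors in $\sum_j u'_j\bar b_j^{\,t}$ using $t$ different parts. This expresses the sum as a convex combination of values $u\cdot b^x$ at level $t_0+t$, so it has their common sign. As a function of real $t$, the sum consists of $m+1$ exponentials and has at most $m$ zeros. Hence $f$ changes at most $m$ times between levels $t_0$ and $t_0+g$.

It follows that $f$ changes $O(m^2)$ times up to level $3r/4$. Each change contributes $O(r^{-1/2})$ to the average influence, and higher levels contribute $e^{-\Omega(r)}$. The average influence is therefore $O(m^2r^{-1/2})$.

*General functions.* Consider the events
$$E_i=\{x:u\cdot(b_i\circ b^x)>0\}.$$
They are cut out of the points $b^x$ by homogeneous halfspaces, so their VC dimension is at most $m+1$. Split them into $N=O_m(\eta^{-m-1})$ clusters as above. Cut each cluster into blocks of $r$ indices, leaving at most $Nr$ indices over.

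Fix the bits outside a block at random. If the restriction to the block is not symmetric, then there are $i,i'$ in the block and a completion $x$ with $x_i=x_{i'}=0$ at which raising bit $i$ and raising bit $i'$ give different values. This $x$ lies in $E_i\triangle E_{i'}$. The restriction is thus symmetric except with probability $2^rr^2\eta$, and the average influence is at most
$$O(m^2r^{-1/2})+2^rr^2\eta+Nr/k .$$
Choose $r$, then $\eta$, and then $k$. $\square$

### 5.2 Additive Statistics

We next replace the discontinuous decision by a Lipschitz one. The partition step of the proof follows the regularity lemma for bounded VC dimension (Lovász & Szegedy, 2010).

**Proposition 1.** *For all $m$ and $\varepsilon>0$ there is a computable $C$ with the following property. Given a rational $m$-term threshold function $f$ and a product distribution, a randomized algorithm running in $C$ times polynomial time outputs rational vectors $z_i(h)\in[-1,1]^C$ with $\mathbb E z_i(H_i)=0$. With probability at least $1-\varepsilon$, they satisfy $\sum_i\mathbb E|z_i(H_i)|^2\le C$, and some $C$-Lipschitz function $\Phi$ with values in $[0,1]$ satisfies*
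$$\mathbb E\Big|f(\mathbf H)-\Phi\Big(\sum_i z_i(H_i)\Big)\Big|\le\varepsilon .$$

*Proof.* Take $\delta$ sufficiently small in terms of $\varepsilon$, and take $k$ from Theorem 2. Let $f=\sum_Sf_S$ be the orthogonal decomposition indexed by sets of attributes (O'Donnell, 2014, Chapter 8). Theorem 2 says that
$$2\sum_S\big(1-(1-1/k)^{|S|}\big)\|f_S\|_2^2\le\delta .$$

Assign the attributes randomly to $k^2$ groups. Let $\Pi$ be the orthogonal projection that retains the components with at most one attribute in each group. A set $S$ is removed with probability at most
$$\min\big(1,|S|^2/(2k^2)\big)\le2\big(1-(1-1/k)^{|S|}\big).$$
By Markov's inequality, $\|f-\Pi f\|_2\le\delta^{1/4}$ except with probability $\sqrt\delta$.

For each group, sample $N$ instantiations of the attributes outside it. Put two instantiations of the group in the same *cell* if $f$ agrees on them at all $N$ samples. Fixing the group turns $f$ into a halfspace in $m$ products of outside factors. The events on which two instantiations of the group disagree therefore have VC dimension $O(m)$.

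Let $\eta=(\delta/k^2)^2$. For a suitable constant $N$, except with probability $k^2\eta$, any two members of any cell disagree with probability at most $\eta$. Averaging $f$ within the cells of one group then changes it by at most $\sqrt\eta$ in $L^2$. So the conditional expectation $\bar f$ of $f$ given all the cells satisfies $\|f-\bar f\|_2\le\delta$, and
$$\|f-\Pi\bar f\|_2\le\delta^{1/4}+\delta .$$

Now $\bar f$ is a combination, with coefficients in $[0,1]$, of boundedly many products of cell indicators, one from each group. The projection acts separately on each group, and maps the indicator of a cell $Q$ to
$$Pr(Q)+\sum_i z_{iQ}(H_i),\qquad z_{iQ}(h)=Pr(Q\mid H_i=h)-Pr(Q).$$
Here conditioning means fixing coordinate $i$. Thus $\Pi\bar f$ is a polynomial of bounded degree and bounded coefficients in boundedly many centered sums, each of variance at most 1. Clip each sum to a large constant interval, which by Chebyshev's inequality rarely changes any of them, and clip the output to $[0,1]$. This defines $\Phi$.

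Finally, estimate each $Pr(Q\mid H_i=h)$ within $\zeta/n$ by sampling, and subtract the exact mean of the estimates over $h$. Every sum changes by at most $2\zeta$, so a small constant $\zeta$ preserves the conclusions. $\square$

## 6. Computing a Near-Optimal Policy

We need a class of problems that is closed under conditioning. An *instance* consists of a Naive Bayes network with at most $m$ classes, costs and a payoff, where $F$ is a function of at most $m$ given $m$-term threshold functions. Observing attributes, or conditioning on $D\ne d$, yields another instance.

### 6.1 Finding Panels

**Definition 4.** *Fix disjoint sets of attributes, called **panels**. A **panel policy** observes only whole panels until it either reports or **dismisses** a class $d$. After a dismissal it may observe any attributes, but its payoff is zero if $D=d$.*

**Theorem 3.** *For all $m$ and $\varepsilon>0$ there is a computable $C$ with the following property. Given an instance, a randomized algorithm running in $C$ times polynomial time outputs at most $C$ panels. With probability at least $1-\varepsilon$, some panel policy has expected payoff at least $\mathrm{OPT}-\varepsilon$.*

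The proof is in Appendix A. The intuition is that, by Proposition 1, an observation takes a random step in a space of bounded dimension. Up to a small error, there are only boundedly many types of step. Weak attributes of one type are interchangeable, so we can buy them in batches, starting with the best value for money. The expensive ones are not needed until enough evidence has accumulated to dismiss a class.

### 6.2 Searching Over Panels

Theorem 3 defines a Markov decision process whose states are instances together with their unused panels. A move observes a panel, reports, or dismisses a class $d$ when another class remains. A dismissal ends the process with payoff zero with the current probability of $d$. Otherwise, the instance is conditioned on $D\ne d$ and new panels are drawn.

We solve this process by *sparse sampling* (Kearns, Mansour, & Ng, 2002). Given a simulator for a discounted process with bounded rewards, this method implements an $\varepsilon$-optimal policy. The number of simulator calls per move depends only on $\varepsilon$, the discount and the number of available moves. A bounded horizon is handled by taking the discount close to 1.

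**Algorithm 1** Gathering information in a Naive Bayes network.

1. Compute panels for the current instance by Theorem 3.
2. Choose a move by sparse sampling.
3. If the move is a panel, observe it, update the instance and go to Step 2.
4. If the move dismisses $d$, condition the instance on $D\ne d$ and go to Step 1.
5. Otherwise, make the chosen report.

If an observation is impossible under all remaining classes, the algorithm reports arbitrarily.

*Proof of Theorem 1.* We claim that the process, started with $j$ classes, has optimal value at least $\mathrm{OPT}-2j\varepsilon$. Except with probability $\varepsilon$, Theorem 3 supplies a panel policy that loses at most $\varepsilon$. Follow it until it dismisses a class. Conditional on the dismissal being correct, its continuation earns at most the optimum of an instance with $j-1$ classes. By induction, the process comes within $2(j-1)\varepsilon$ of that optimum. When $j=1$, a dismissal earns nothing and can be replaced by any report. This proves the claim.

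The process has horizon at most $m(C+1)$ and at most $C+2m$ moves per state, so sparse sampling needs boundedly many simulator calls. The posteriors and coefficients that arise have polynomial length, so each call takes polynomial time, up to a factor depending on $m$ and $\varepsilon$.

Algorithm 1 follows the law of the process until it dismisses the true class, after which its payoff is still nonnegative. Its expected payoff is thus at least $\mathrm{OPT}-(2m+1)\varepsilon$. Each panel takes one round, and rescaling $\varepsilon$ completes the proof. $\square$

### 6.3 Complexity Analysis

The input size enters only through sampling, sorting and rational arithmetic, so the degree of the polynomial does not depend on $m$ or $\varepsilon$. The constant $C(m,\varepsilon)$ given by our proof is a tower of exponentials. Theorem 1 thus establishes approximability, and we do not propose Algorithm 1 for practical use as it stands.

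## 7. The Complexity of Stopping at High Confidence

Corollary 2 matches the cost of any policy with SDP $1-\delta$ while achieving SDP $1-\delta-\varepsilon$. One might hope to achieve $1-O(\delta)$ for every $\delta$ instead. We show that this is hard, even with a much larger budget.

**Theorem 4.** *There is a constant $c_0>0$ for which the following is NP-hard. Given a two-class Naive Bayes network with $n$ unit-cost attributes and threshold $1/2$, a rational $\delta>0$ in binary, and an integer $B$, distinguish between these cases:*

1. *Some policy of expected cost at most $B$ has SDP at least $1-\delta$.*
2. *Every policy with SDP at least $1-2^n\delta$ has expected cost at least $c_0B\ln n$.*

*Proof.* We reduce from hitting set. Given nonempty subsets $S_1,\dots,S_E$ of $N$ elements and an integer $t\ge1$, let $t^*$ be the size of a smallest set meeting them all. It is NP-hard to distinguish $t^*\le t$ from $t^*\ge c_1t\ln N$, for some constant $c_1>0$ (Dinur & Steurer, 2014).

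Let $M=NE^2+1$, $\theta=3M^3$ and $a_e=1+eM+e^2M^2$. We create $n=2N$ integer-valued attributes:

- Each element $i$ has an attribute with values $0$ and $a_e$, for those $e$ with $i\in S_e$.
- There are $N$ *selectors*, each with values $0$ and $\theta-|S_e|a_e$, for all $e$.

Write $X$ for the sum of the values in an instantiation. If $X=\theta$, exactly one selector is nonzero, say with index $e$. Comparing digits in base $M$, there are $|S_e|$ nonzero element attributes, and the indices of their values have mean $e$ and mean square $e^2$. These indices therefore all equal $e$. So $X=\theta$ exactly when, for some $e$, one selector and all elements of $S_e$ take their values for $e$, and everything else is zero.

Let $Q$ be the number of instantiations, $\rho=1/(2^{n+3}Q)$ and $\delta=4Q\rho^{\theta+1}$. Define
$$Pr(\bar d,\mathbf h)=\rho^X/Z,\qquad Pr(d,\mathbf h)=2^{X-\theta}\rho^X/Z,$$
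where $Z$ normalizes. This is a Naive Bayes network, and its tables have polynomial length because $\theta$ is polynomial. The final decision is $d$ exactly when $X\ge\theta$.

Before normalization, the zero instantiation has weight $1+2^{-\theta}$, and all others together have weight at most $4Q\rho=2^{-n-1}$. Hence $1\le Z\le2$. The instantiations with $X>\theta$ have total weight at most $\delta$.

Suppose $t^*\le t$. Observe a smallest hitting set. If all its values are zero, report $\bar d$. Since $X=\theta$ is now impossible, the conditional probability of error is at most $\delta$. Otherwise, observe everything. The expected cost is at most $B=t+1$.

Conversely, take a policy with error at most $2^n\delta=\rho^\theta/2$, and fix its coins. If it observes fewer than $t^*$ attributes on the zero instantiation, it misses some $S_e$ and some selector. It then behaves identically on an instantiation with $X=\theta$, and errs with probability at least $\rho^\theta$. This can happen with probability at most $1/2$ over the coins. The zero instantiation has probability at least $1/2$, so the expected cost is at least $t^*/4$. Taking $c_0$ small enough completes the reduction. $\square$

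The expected cost of a policy can be estimated by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy comes within constant factors of both the optimal cost and the target error $\delta$ on all such inputs.

## 8. Conclusion

We have shown that, in Naive Bayes networks with a fixed number of classes and decisions, stopping and selection by the SDP admit a randomized additive approximation scheme that respects the budget. Boundedly many rounds of observation suffice. At exponentially high confidence, a relative guarantee is NP-hard.

Two questions remain. One is whether the dependence on $\varepsilon$ can be made practical. The other is whether the result extends to networks that split into small dependent components whose attributes can be bought separately.

## Appendix A. Proof of Theorem 3

It suffices to lose $O(\varepsilon)$, with an absolute implied constant, for $\varepsilon\le1/4$. In Sections A.1 and A.2, $C$ denotes constants depending only on $m$ and $\varepsilon$. From Section A.3 on, $C\ge1$ is one fixed constant that exceeds all of them.

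### A.1 Replacing the Decision by Scores

Apply Proposition 1, with accuracy $\varepsilon/m^2$, to every threshold function under every class. We assume that all calls succeed, which has probability at least $1-\varepsilon$. If a failure would lead to too many panels, the algorithm outputs none.

Concatenate the vectors for class $d$ into a *score* $z_{id}(h)$, and put
$$v_i=\sum_d\mathbb E\big(|z_{id}(H_i)|^2\mid D=d\big).$$
Then $\sum_iv_i\le C$. Extend $U$ multilinearly in the truth values of the threshold functions, and substitute the functions $\Phi$ for these values. We obtain a payoff $\tilde U(a,d,s_d,c)\in[0,1]$ that is nonincreasing in $c$ and $C$-Lipschitz in $s_d=\sum_iz_{id}(H_i)$. This changes the expected payoff of any policy by at most $\varepsilon$, so we work with $\tilde U$.

We will sometimes omit scores from $s_d$. Suppose each omission is decided before the attribute's value is seen, and the omitted $v_i$ always total at most $\theta$. Given $D=d$, the omitted scores are martingale differences, so the expected payoff changes by at most
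$$C\sqrt\theta. \tag{1}$$

### A.2 Observations as Operators

Let $q_i$ be the average of $p_{id}$ over the classes, and ignore values with $q_i(h)=0$. Write $\mathbb E_q$ for expectation when attributes are drawn independently from the $q_i$. Define
$$y_{id}=p_{id}/q_i-1,\qquad \xi_i=(y_i,z_i),\qquad \chi_i=\mathbb E_q|y_i|^2,\qquad \mu_i=\mathbb E_q|\xi_i|^2 .$$
We call $\mu_i$ the *mass* of attribute $i$, and write $\mu_P$ for the total mass of a set $P$. Each $\xi_i$ lies in the box $\Omega$ whose $y$-coordinates range over $[-1,m]$ and whose $z$-coordinates range over $[-1,1]$. We have
$$\chi_i\le m^2,\qquad v_i\le m\mu_i,\qquad \mu_i\le C(\chi_i+v_i),\qquad |\mathbb E_q\xi_i|\le\mu_i. \tag{2}$$
The first two bounds hold because the numbers $1+y_{id}$ are nonnegative and sum to at most $m$. For the third, at each value either $q_i\le2p_{id}$ or $y_{id}^2\ge1/4$. For the fourth, $\mathbb E_qy_i=0$ and $\mathbb E_qz_{id}=-\mathbb E_q(y_{id}z_{id})$.

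A *state* $(w,s)$ consists of nonnegative class weights and accumulated scores. Initially $w$ is the prior and $s=0$. For a function $\varphi$ of the state and $\xi=(y,z)$, define
$$\sigma_\xi\varphi(w,s)=\varphi\big(w\circ(1+y),\,s+z\big),\qquad T_i=\mathbb E_q\,\sigma_{\xi_i},\qquad T_P=\prod_{i\in P}T_i .$$
Let $\|\varphi\|$ be the least number such that $|\varphi(w,s)|\le\|\varphi\|\,\|w\|_1$ everywhere. All these operators commute, and each $T_i$ is a positive contraction in this norm.

Along a run, $w_d$ is the density of the event $D=d$ together with the observed history, relative to $q$. The expected payoff of a policy is therefore the $q$-expectation of
$$g(w,s)=\sum_{d\text{ not dismissed}}w_d\,\tilde U(a,d,s_d,c), \tag{3}$$
evaluated after all attributes with scores have been revealed.

Call $\varphi$ *regular* if, at every state, the map $\xi\mapsto\sigma_\xi\varphi(w,s)$ has the following properties, where $\Lambda$ is the constant of Lemma 1:

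- On $\Omega$, its values and its Lipschitz constant are at most $\Lambda\|w\|_1$ in absolute value.
- On $\|\xi\|_\infty\le1/2$, it has continuous partial derivatives up to order three, with the same bound.

Averages and the operators $T_i$ preserve regularity.

**Lemma 1.** *There are a random shift $\zeta$ and a constant $\Lambda$, depending only on $m$ and $\varepsilon$, with the following property. Let $V$ be a finite maximum of functions $\sum_dw_d\varphi_d(s)$, where each $\varphi_d$ has values in $[0,1]$ and satisfies the Lipschitz bound of $\tilde U$. Then $W=\mathbb E\,\sigma_\zeta V$ is regular and $\|W-V\|\le\varepsilon$.*

*Proof.* The function $V$ is 1-Lipschitz in $w$ for the $\ell_1$ norm, and $C\|w\|_1$-Lipschitz in $s$. Give $\zeta=(y',z')$ a smooth density supported in a sufficiently small box around zero. The approximation and Lipschitz bounds follow. In the integral for $\sigma_\xi W$, change variables to $(1+y)\circ(1+y')$ and $z+z'$. All dependence on $\xi$ then lies in the density, whose derivatives are bounded for $\|\xi\|_\infty\le1/2$. $\square$

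**Lemma 2.** *Let $1/\gamma\ge4$ be an integer. The attributes of positive mass can be sorted efficiently into at most $N(\gamma)$ **$\gamma$-types**, where $N(\gamma)$ depends only on $\gamma,m,\varepsilon$. Each type $\tau$ has a semigroup $S_\tau(t)$, $t\ge0$, whose members are averages of powers of some $T_j$. For regular $\varphi$, and with $C$ independent of $\gamma$:*

1. *$\|S_\tau(t)\varphi-\varphi\|\le Ct$.*
2. *If $i$ and $j$ have the same type, then $\|T_i\varphi-T_j\varphi\|\le C(\gamma\mu_i+|\mu_i-\mu_j|)$.*
3. *If all attributes in $P$ have type $\tau$ and mass at most $\gamma^3$, then $\|T_P\varphi-S_\tau(\mu_P)\varphi\|\le C\gamma\mu_P$.*

*The lemma also applies with scores omitted, in which case the masses are the $\chi_i$.*

*Proof.* Let $L_i=(T_i-I)/\mu_i$, and let $\Gamma$ be the grid of mesh $\gamma^3$ in $\Omega$. We construct rational coefficients $\alpha_i(\xi)$, independent of $\varphi$, such that
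$$\Big\|L_i\varphi-\sum_{\xi\in\Gamma}\alpha_i(\xi)\sigma_\xi\varphi\Big\|\le C\gamma,\qquad \|\alpha_i\|_1\le C/\gamma^2. \tag{4}$$

Split $\mathbb E_q(\sigma_{\xi_i}\varphi-\varphi)$ according to whether $|\xi_i|>\gamma$. The large values have probability at most $\mu_i/\gamma^2$, so rounding them to $\Gamma$ causes error $C\gamma\mu_i$.

On the small values, use the second-order Taylor expansion at zero, again with error $C\gamma\mu_i$. The second derivatives receive coefficients of size at most $\mu_i$. The first derivatives receive coefficients of size at most $\mu_i+\mu_i/\gamma$, by (2). Replace the first derivatives by central differences of step $\gamma$, which have error $C\gamma^2$. Replace the second derivatives by second differences of step $\gamma$, which have error $C\gamma$. Dividing by $\mu_i$ gives (4). The case $\gamma=1/4$ shows that $\|L_i\varphi\|\le C$.

Define types by rounding $\alpha_i$, so that $\|\alpha_i-\alpha_j\|_1\le\gamma$ within a type. Then $\|L_i\varphi-L_j\varphi\|\le C\gamma$, which gives Part 2.

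Choose a representative $j$ of type $\tau$ and put $S_\tau(t)=\exp(tL_j)$. This is a Poisson average of powers of $T_j$, and Part 1 follows from $\|L_j\varphi\|\le C$. The function $S_\tau(t)\varphi-\varphi$ is a difference of two regular functions, so (4) and Part 1 give
$$\|L_j(S_\tau(t)\varphi-\varphi)\|\le C(\gamma+t/\gamma^2).$$
Integrating over $0\le t\le\mu_i\le\gamma^3$, we obtain
$$\|S_\tau(\mu_i)\varphi-\varphi-\mu_iL_j\varphi\|\le C\gamma\mu_i .$$
Since $T_i=I+\mu_iL_i$, this proves Part 3 for one attribute. The general case follows by replacing the factors of $T_P$ one at a time. $\square$

### A.3 Constructing the Panels

The total mass may be unbounded, so we first set aside the attributes that can wait for a dismissal. Put
$$K=\lceil4m^3\ln(1/\varepsilon)\rceil,\qquad K'=K+m^2,\qquad J=\lceil(\ln m)/\varepsilon^2\rceil .$$
Choose $\gamma_1$ with $C\gamma_1K'\le\varepsilon$. Then choose $\beta_1\le\gamma_1^3$ with $CN(\gamma_1)\beta_1\le\varepsilon$.

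**Layers.** Consider the attributes with $\chi_i>0$ and $v_i\le\kappa\chi_i$, where $\kappa$ is specified below. Compute their $\gamma_1$-types with scores omitted, and arrange them in lists of two sorts.

- A *light list* contains the attributes of one type with $\chi_i\le\beta_1$. Sort it by increasing $c_i/\chi_i$, and cut it into consecutive *chunks* with total $\chi$ between $K'$ and $K'+\beta_1$.
- A *heavy list* contains the attributes of one type with $\chi_i>\beta_1$ and a common value of $\lfloor\chi_i/(\gamma_1\beta_1)\rfloor$. Sort it by increasing cost, and cut it into chunks of $\lceil K'/\beta_1\rceil$ attributes.

The last chunk of a list may be incomplete. *Layer* $\ell$ is the union of the $\ell$-th chunks of all lists. The first $J$ layers have total $\chi$ at most a constant $M_1$ that does not depend on $\kappa$. We choose $\kappa>0$ so that $C\sqrt{\kappa(M_1+K')}\le\varepsilon$.

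Attributes in layers beyond $J$ are *outer*, and all other attributes are *inner*. From now on, we set the scores in the first $J$ layers to zero. By (1), this changes any expected payoff by at most $\varepsilon$. An attribute in no layer has $\chi_i\le v_i/\kappa$. So by (2), the inner attributes have total mass at most a constant $M_2$.

**Panels.** Choose $\gamma_2$ with $C\gamma_2M_2\le\varepsilon$. Divide the inner attributes of positive mass into *families*, according to their $\gamma_2$-type and their chunk, if any. The number of families is at most a constant $N_2$. Choose $\beta_2\le\min(\gamma_2^3,\beta_1/2)$ with $C\sqrt{2mN_2\beta_2}\le\varepsilon$.

Each inner attribute of mass above $\beta_2$ is a panel by itself. Sort the other members of each family by increasing $c_i/\mu_i$, and cut them into consecutive panels of mass between $\beta_2$ and $2\beta_2$, the last possibly lighter.

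There are at most $M_2/\beta_2+N_2$ panels. Each chunk in the first $J$ layers is a union of panels. In a light chunk these have mass at most $\beta_1$, and in a heavy chunk they are single attributes.

### A.4 Preparing an Optimal Policy

Take a deterministic policy that is optimal for the present payoff. We modify it in three ways, each losing at most $\varepsilon$.

**Freeing a layer.** Let $I_\ell$ be the expected sum, over the observed attributes in layer $\ell$, of
$$\ln\frac{p_{iD}(H_i)}{Pr(H_i\mid\text{earlier observations})}.$$
Each attribute contributes a nonnegative expectation. Over all attributes, the contributions sum to the mutual information between $D$ and the history, which is at most $\ln m$. Hence $I_\ell\le\varepsilon^2$ for some $\ell\le J$, and we fix this $\ell$.

Whenever the policy asks for an attribute in layer $\ell$, let it invent the value from the distribution in the denominator, at no cost. If the resulting history is impossible, it stops. The relative entropy of the original law of the class and history, with respect to the new law, is exactly $I_\ell$. By Pinsker's inequality, the two laws are within $\varepsilon$ in total variation.

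Layer $\ell$ has no scores, and the unobserved attributes have the same conditional law in both experiments. The loss is therefore at most $\varepsilon$. Fixing the best coins gives a deterministic policy that never observes layer $\ell$.

**Dismissing a class.** As soon as the observed outer attributes have total $\chi$ at least $K$, let the policy dismiss the least probable class. With only one class, there are no outer attributes and this never happens.

To bound the loss, let $G(w)$ be the geometric mean of the class weights. We have $\sum_dy_{id}=0$, and $\ln(1+y)\le y-y^2/(2m^2)$ for $-1<y\le m-1$. Hence
$$G(1+y_i)\le e^{-|y_i|^2/(2m^3)}\le1-|y_i|^2/(4m^3).$$
So $G(w)\exp\big(\sum_{i\text{ observed}}\chi_i/(4m^3)\big)$ is a supermartingale under $q$. Since $\min_dw_d\le G(w)$, the true class is dismissed with probability at most $e^{-K/(4m^3)}\le\varepsilon$.

**Omitting early scores.** Call an outer attribute *early* if it is observed before any dismissal or report. Early attributes have total $\chi$ at most $K'$, and thus total $v$ at most $\kappa K'$. By (1), omitting their scores from this policy's payoff loses at most $\varepsilon$.

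Call the resulting policy $\pi$. After its report, we let it observe all remaining attributes outside layer $\ell$ for free. Its expected payoff is then the $q$-expectation of (3) at its last state.

### A.5 Comparison with Panel Policies

A *configuration* $A$ of a panel policy records the attributes observed, the class dismissed if any, and the report and its cost if it has stopped. After a report, any attribute may be observed for free.

Let $V_A(w,s)$ be the largest $q$-expectation of (3) over all continuations from $A$. Lemma 1 applies to $V_A$, and gives a regular function $W_A$. Smoothing is positive and commutes with the operators $T_P$, so it preserves the Bellman inequalities. Thus
$$W_A\ge T_PW_{A+P} \tag{5}$$
whenever observing $P$ is legal. Likewise, $W_A\ge W_{A'}$ when $A'$ follows from $A$ by a dismissal or a report.

We run $\pi$ and maintain a configuration $A$ as bookkeeping. No values are drawn for the attributes added to $A$. Requests for weak attributes are served by *accounts*, each with a supply of panels, a semigroup and a balance.

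- Each family outside layer $\ell$ has an account that serves its members of mass at most $\beta_2$. Its supply is the panels formed from those members, in sorted order. It uses the semigroup of its $\gamma_2$-type, and its initial balance is $2\beta_2$.
- Each light list has an account that serves its early attributes. Its supply is the panels of its chunk in layer $\ell$. It uses the semigroup of its $\gamma_1$-type, and its initial balance is $\beta_1$.

Writing $r_\tau$ for the balance of account $\tau$, we track the function
$$\Psi=\Big(\prod_\tau S_\tau(r_\tau)\Big)W_A,$$
evaluated at the current state of $\pi$. Dismissals and reports are copied into $A$, and cannot increase $\Psi$. Attributes of mass zero do not change the state and are ignored. Any other observation $i$ is handled in one of three ways.

1. *Attribute $i$ is inner with mass above $\beta_2$, or is outer but not early.* Add $i$ to $A$. This move is legal, and (5) applies with no error.
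2. *Attribute $i$ is early and in a heavy list.* Add to $A$ an unused attribute from that list's chunk in layer $\ell$. One exists, because the chunk is complete and at most $K'/\beta_1$ such requests occur. It costs at most $c_i$. By (5) and Part 2 of Lemma 2, the error is at most $2C\gamma_1\chi_i$.
3. *Attribute $i$ is served by an account.* Let $\mu$ be its mass, which is $\chi_i$ if it is early. While the balance is below $\mu$, add the next supply panel $P$ to $A$ and add $\mu_P$ to the balance. Then subtract $\mu$ from the balance. By (5) and Part 3 of Lemma 2, each addition causes error at most $C\gamma\mu_P$, where $\gamma$ is the account's accuracy. The subtraction replaces a factor $S_\tau(\mu)$ by $T_i$, with error at most $C\gamma\mu$.

In each case we obtain
$$\Psi_{\text{before}}(w,s)\ge T_i\Psi_{\text{after}}(w,s)-e\,\|w\|_1, \tag{6}$$
where $e$ is the total error of the step, and $T_i$ omits scores if $i$ is early.

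**Supply and cost.** No account runs out, because its supply has at least as much mass as can be requested. For a list, this holds because an outer member exists only if the chunk in layer $\ell$ is complete.

No supply panel is heavier than the account's initial balance, and a panel is added only when the balance is insufficient. So after every request, the mass supplied is at most the mass requested. In particular, the balance is then at most its initial value.

A family supplies a prefix in order of cost per unit mass. A list supplies attributes whose cost per unit mass is at most that of every request. In both cases, the supplied attributes cost no more than the requested ones. At the report, the cost of $A$ is therefore at most the cost of $\pi$.

**Accumulated error.** On every run, the errors in (6) total at most
$$2C\gamma_1K'+2C\gamma_2M_2\le4\varepsilon .$$
Each error is determined by the history before its step, and weighting by $\|w\|_1$ converts a $q$-expectation into a true expectation. Taking expectations in (6) gives
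$$\Psi_{\text{start}}\ge\mathbb E_q\Psi_{\text{end}}-4\varepsilon. \tag{7}$$

**The two ends.** By Lemma 1, Part 1 of Lemma 2, and the choices of $\beta_1$ and $\beta_2$, we have $\|\Psi-V_A\|=O(\varepsilon)$ at both the start and the end. At the start, $V_A$ evaluated at the initial state is the best expected payoff of a panel policy.

At the end, $V_A$ is obtained from (3), with the cost of $A$, by averaging over the attributes missing from $A$. Those in layer $\ell$, and those of mass zero, have no scores. The early attributes have total $v$ at most $\kappa K'$. Every member of each family account has been requested, and its balance is nonnegative, so its unused supply has mass at most $2\beta_2$. By (2), these unused supplies have total $v$ at most $2mN_2\beta_2$.

By (1), the averaging therefore changes (3) by at most $2\varepsilon\|w\|_1$. Since $A$ costs no more than $\pi$, it follows that $\mathbb E_q\Psi_{\text{end}}$ is at least the expected payoff of $\pi$, less $O(\varepsilon)$.

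Together with (7), this shows that some panel policy is within $O(\varepsilon)$ of $\pi$. Restoring the omitted scores and the original payoff $U$ loses a further $O(\varepsilon)$, which proves Theorem 3. $\square$
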